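# Fisher damping drives a phase transition in natural gradient posterior sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural gradient samplers can preserve parameterisation invariance by placing the Jeffreys prior on the parameters. In practice this prior is modified by a damping term $\delta$, which is added to the Fisher information for stability. We show that in logistic regression the damping decides whether the posterior can be sampled efficiently. The critical value is $\delta_c=TR^2/(2N)$, where $T$ is the temperature, $R$ bounds the input norms and $N$ is the training set size. For any fixed positive weight decay, we determine the worst-case relaxation time of the Langevin dynamics in dimension $d$. It has order $1$ above $\delta_c$, order $d^{1/3}$ at $\delta_c$, and equals $\exp\{(1+o(1))\frac d2(r-1-\ln r)\}$ when $r=\delta/\delta_c<1$. The same threshold governs every algorithm. Sampling takes polynomial time if $r\ge 1-c_0d^{-1/3}$, but it is NP-hard at $r=1-d^{-\xi}$ for $0<\xi<1/3$. It is also NP-hard for the undamped, unregularised Jeffreys posterior.

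## 1 Introduction

Natural gradient descent (NGD) preconditions the gradient of the summed cost $C(\omega)$ by the inverse of the Fisher information $F_x(\omega)$. Smith et al. (2018) related its minibatch noise to Langevin dynamics at temperature $T\approx\epsilon N/(2B)$, where $\epsilon$ is the learning rate, $N$ the training set size and $B$ the batch size. Their "stochastic NGD" is designed to sample the posterior under the Jeffreys prior. Since the Fisher information may be singular, they also consider the damped metric $F_x+\delta I$, for which the Langevin dynamics has the stationary distribution

$$\pi(\omega)\propto e^{-C(\omega)/T}\det\big(F_x(\omega)+\delta I\big)^{1/2}.\tag{1}$$

They observe that damping should stabilise training, but that it alters the prior and sacrifices parameterisation invariance. This suggests taking $\delta$ as small as possible.

We ask how small the damping can be before Equation 1 becomes impossible to sample efficiently. We answer this question for logistic regression, the first model in their experiments. Its cost is convex, so any difficulty must come from the determinant. For inputs of norm at most $R$, the critical damping is

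$$\delta_c=\frac{TR^2}{2N}\approx\frac{\epsilon R^2}{4B}.$$

Let $r=\delta/\delta_c$ stay bounded away from $0$ and $\infty$, and let $\tau^*$ be the worst relaxation time over all training sets in dimension $d$. For any fixed positive weight decay, we prove

$$\begin{aligned}\tau^*&\asymp\frac1{|r-1|+d^{-1/3}}&&\text{if } r\ge1-c_0d^{-1/3},\\ \ln\tau^*&\sim\frac d2\,(r-1-\ln r)&&\text{if } d^{1/3}(1-r)\to\infty,\end{aligned}\tag{2}$$

where $c_0>0$ is an explicit constant. Neither the threshold nor the exponential rate depends on the strength of the weight decay. We also show that no change of algorithm can remove the transition:

- In the first regime of Equation 2, the posterior can be sampled in polynomial time. At $r=1-d^{-\xi}$ with $0<\xi<1/3$, it is NP-hard to tell whether the posterior prediction at a test input is above $0.99$ or below $0.01$.
- The same task is NP-hard with no damping and no weight decay. The invariant posterior which motivates stochastic NGD is therefore intractable in the worst case, even for a linear classifier.

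Section 2 reviews earlier work, and Section 3 defines the dynamics. We prove the upper bounds behind Equation 2 in Section 4, and the matching lower bounds in Section 5. Section 6 states the hardness result, which is proved in the appendix.

## 2 Related work

Girolami and Calderhead (2011) used the Fisher metric to precondition Langevin samplers. Xifara et al. (2014) clarified the correction terms this requires, and noted that they simplify for Hessian metrics. We use this simplification in Section 3. Rensmeyer and Niggemann (2024) studied the bias caused by dropping these terms. Chewi et al. (2020) used the Brascamp–Lieb inequality to show that Langevin dynamics has relaxation time at most one when it is preconditioned by the Hessian of a strictly convex potential. Their argument is the starting point for our upper bounds. It does not cover Equation 1, whose potential need not be convex and does not have the metric as its Hessian.

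For logistic regression, Chen et al. (2008) studied the propriety of the Jeffreys prior and proposed an importance sampler. Kosmidis and Firth (2021) proved finiteness and shrinkage of the posterior mode for every positive power of this prior. Shi et al. (2025) applied a Metropolis-adjusted Langevin algorithm to Jeffreys priors. We are not aware of published worst-case mixing bounds or sampling hardness results for Equation 1. Bhattacharjee et al. (2026) showed that a single natural gradient step can be NP-hard to compute from a succinct description of a model. In our setting every step is easy to compute.

The closest analogues of our results concern spin systems. Ding et al. (2009) found the relaxation time of the mean-field Ising model through its critical window, whose exponent is $1/2$ rather than $1/3$. Sly (2010) and Galanis et al. (2024) proved NP-hardness immediately beyond a mixing threshold, by turning bistable gadgets into reductions from MAX-CUT. We follow this strategy with a different gadget. Our exponential upper bound combines a convex approximation with the perturbation argument of Holley and Stroock (1987), as in Ma et al. (2019).

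## 3 Langevin dynamics on the damped Fisher manifold

We consider inputs $x_i\in\mathbb R^d$ and labels $y_i\in\{-1,1\}$. After rescaling we may assume $|x_i|\le R=1$. Let $\ell(u)=\ln(1+e^{-u})$ and $w=\ell''$. We will use

$$w(u)=e^{-\ell(u)-\ell(-u)}\le\min\{1/4,e^{-|u|}\},\qquad |w'|\le w,\qquad |w''|\le w.$$

Writing $w_i=w(x_i^\top\omega)$ and $D=N\delta$, the cost, the summed Fisher information and the metric are

$$C=\sum_i\ell(y_ix_i^\top\omega)+\frac\lambda2|\omega|^2,\qquad H=NF_x=\sum_iw_ix_ix_i^\top,\qquad G=H+DI.$$

Since $\partial_kG_{ij}$ is symmetric in all three indices, $\sum_j\partial_j(G^{-1})_{ij}=-(G^{-1}\nabla\ln\det G)_i$. The Langevin update rules of Smith et al. (2018) are therefore Euler steps, of length $\epsilon$, for the diffusions

$$d\omega=-G^{-1}\nabla\big(C+(1-\alpha)T\ln\det G\big)\,dt+\sqrt{2TG^{-1}}\,dW.\tag{3}$$

The generator of Equation 3 is $T\pi^{-1}\operatorname{div}(\pi G^{-1}\nabla\,\cdot\,)$, where

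$$\pi\propto e^{-C/T}(\det G)^\alpha.$$

Their invariant rule (their Theorem 2) has $\alpha=1/2$, and their uniform prior rule (their Theorem 3) has $\alpha=0$. Omitting the correction terms gives $\alpha=1$. We treat every $\alpha\in(0,1]$, and define

$$D_c=\alpha T,\qquad \delta_c=D_c/N,\qquad r=\delta/\delta_c=D/D_c,\qquad J(r)=r-1-\ln r.$$

For $\lambda,\delta>0$, the relaxation time is the inverse spectral gap of Equation 3,

$$\tau=\sup_f\frac{\operatorname{Var}_\pi f}{T\,\mathbb E_\pi(\nabla f^\top G^{-1}\nabla f)},\tag{4}$$

where $f$ ranges over non-constant Lipschitz functions. We write $\tau^*=\tau^*(d,r)$ for the supremum of $\tau$ over training sets of every size. In Sections 4 and 5, we fix $\alpha$, $T$ and $\lambda>0$, and let $r$ vary in a fixed compact subset of $(0,\infty)$. Implied constants depend only on these choices.

We need two standard facts about a density proportional to $e^{-V/T}$, where $V$ is smooth and strongly convex.

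- Brascamp and Lieb (1976) proved that $\operatorname{Var}f\le T\,\mathbb E(\nabla f^\top(\nabla^2V)^{-1}\nabla f)$. Hence $G\preceq K\nabla^2V$ implies $\tau\le K$.
- If $\nabla^2V\succeq\lambda'I$ and $f$ is 1-Lipschitz, then $\mathbb E\,e^{k(f-\mathbb Ef)}\le e^{Tk^2/(2\lambda')}$ for every real $k$ (Bakry et al., 2014).

When $\alpha=0$, the first fact gives $\tau\le\max\{1,D/\lambda\}$. The uniform prior rule therefore stays fast as the damping vanishes.

## 4 Fast mixing and the critical damping

The threshold has a simple origin. An example with a large margin $u$ lowers the tempered log likelihood by about $e^{-u}/T$, while it can raise the log prior by as much as $\alpha e^{-u}/D$. When $D<\alpha T$, it can pull the parameters towards its own decision boundary.

To make this precise, let $\varphi$ be smooth, non-decreasing and concave on $[0,\infty)$. The map $H\mapsto\operatorname{Tr}\varphi(H)$ is concave, with gradient $\varphi'(H)\succeq0$. For a unit vector $e$, it follows that $\partial_e^2\operatorname{Tr}\varphi(H)\le\operatorname{Tr}(\varphi'(H)\,\partial_e^2H)$. Setting $q_i=w_i(x_i^\top e)^2$ and using $w''\le w$, we obtain

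$$\partial_e^2\big(C-\operatorname{Tr}\varphi(H)\big)\ge\lambda+\sum_iq_i\big(1-x_i^\top\varphi'(H)x_i\big),\qquad e^\top Ge=D+\sum_iq_i.\tag{5}$$

The posterior is $\pi\propto e^{-V/T}$, with $V=C-\operatorname{Tr}\varphi_0(H)$ and $\varphi_0(h)=D_c\ln(1+h/D)$.

**Theorem 1.** *We assume $r\ge1-c_0d^{-1/3}$, where $c_0=\min\{1/8,\lambda/(2D_c)\}$. For every training set, $\nabla^2V\succeq(\lambda/2)I$ and $\tau\lesssim(|r-1|+d^{-1/3})^{-1}$.*

*Proof.* Fix $\omega$, and let $t_i=1-Dx_i^\top G^{-1}x_i\in[0,1]$. Equation 5 becomes

$$\partial_e^2V\ge\lambda+\frac1r\sum_iq_i\,(r-1+t_i).\tag{6}$$

If $r>1$, this gives $\tau\le\max\{D/\lambda,\,r/(r-1)\}$. It remains to prove the convexity claim and the bound $\tau\lesssim d^{1/3}$.

We first show that the examples with small $t_i$ carry little information in any single direction. Let $t=d^{-1/3}/4$ and $A=\{i:t_i\le t\}$. Let $H_A=\sum_{i\in A}w_ix_ix_i^\top$, with eigenvalues $Dh_1,\dots,Dh_d$. Since $|x_i|\le1$ and $G\succeq H_A+DI$,

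$$(1-t)\operatorname{Tr}H_A\le\sum_{i\in A}w_i(1-t_i)=D\operatorname{Tr}(H_AG^{-1})\le D\operatorname{Tr}\big(H_A(H_A+DI)^{-1}\big).$$

In terms of the eigenvalues,

$$\sum_{j=1}^dh_j\Big(\frac{h_j}{1+h_j}-t\Big)\le0.$$

A term with $h_j\le1$ is at least $h_j^2/2-th_j\ge-t^2/2$. A term with $h_j>1$ is at least $h_j/4$. Consequently $\max_jh_j\le\max\{1,2dt^2\}\le d^{1/3}$, and so $\sum_{i\in A}q_i\le Dd^{1/3}$.

The examples in $A$ therefore contribute at least $-c_0D/r\ge-\lambda/2$ to Equation 6. All other examples satisfy $r-1+t_i\ge d^{-1/3}/8$. We conclude that

$$\partial_e^2V\ge\frac\lambda2+\frac{d^{-1/3}}{8r}\sum_{i\notin A}q_i,\qquad e^\top Ge\le2Dd^{1/3}+\sum_{i\notin A}q_i.$$

Thus $G\preceq\max\{4D/\lambda,8r\}\,d^{1/3}\,\nabla^2V$, and the Brascamp–Lieb inequality completes the proof. ∎

Both $\partial_eG$ and $\partial_e^2G$ lie between $-G$ and $G$, so we also have $\nabla^2V\preceq(\lambda+N/4+2D_cd)I$. Under Theorem 1, the potential is thus strongly convex with condition number $O(N+d)$. Langevin Monte Carlo samples such a density in polynomial time, to any inverse polynomial accuracy in total variation (Dalalyan, 2017).

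At smaller damping, the slope of $\varphi_0$ exceeds one on an initial interval. Removing the excess slope restores convexity, at a cost which we can compute.

**Theorem 2.** *We assume $0<r<1$. For every training set, $\tau\le\max\{2d,D/\lambda\}\,e^{\alpha dJ(r)+\alpha}$.*

*Proof.* Let $\beta=1-1/(2d)$. Direct integration gives

$$\int_0^\infty(\varphi_0'(h)-\beta)_+\,dh=D_cJ(\beta r)<D_c\big(J(r)+1/d\big).$$

Define $\varphi'$ by averaging $\min\{\beta,\varphi_0'(h+h')\}$ over a smooth density of shifts $h'\ge0$, and set $\varphi(0)=0$. If the shifts are small enough, $\varphi$ is smooth and concave, with $0\le\varphi'\le\beta$ and $0\le\varphi_0-\varphi\le D_c(J(r)+1/d)$.

Let $\tilde V=C-\operatorname{Tr}\varphi(H)$ and $\tilde\pi\propto e^{-\tilde V/T}$. Equation 5 gives $G\preceq\max\{2d,D/\lambda\}\nabla^2\tilde V$, which bounds the quotient in Equation 4 under $\tilde\pi$. Returning to $\pi$ multiplies this quotient by at most $\sup(\pi/\tilde\pi)\sup(\tilde\pi/\pi)$. Since $0\le(\tilde V-V)/T\le\alpha dJ(r)+\alpha$, the result follows. ∎

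## 5 The slowest training sets

A single family of training sets matches both bounds. Let $m=d-1$ and $\omega=(s,z)\in\mathbb R\times\mathbb R^m$. We choose $a\in(0,1)$ and $\bar s\in\mathbb R$, and set $b=\sqrt{(1-a^2)/m}$. For a large integer $K$, define $s_K=a^{-1}\ln(2^mK/m)$ and $\gamma_K=\lambda(s_K+\bar s)$.

The training set contains $K$ copies of the unit vector $(a,b\sigma)$ for each $\sigma\in\{-1,1\}^m$, and $K$ copies of the short vector $(2\gamma_K/K,0)$. All labels are $+1$.

We replace $s$ by $s+s_K$ and let $K\to\infty$. The total loss of the unit vectors converges to

$$h=me^{-v},\qquad v=as-\sum_j\ln\cosh(bz_j),$$

and their Fisher information increases to $\nabla^2h$. The short vectors add at most $\gamma_K^2/K\to0$ to the metric. Up to a constant, their loss is $-\gamma_Ks$ plus a non-negative error which tends to zero. This linear term moves the centre of the weight decay to $\bar s$. Up to constants, the limiting potential is

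$$V=h+\frac\lambda2\big((s-\bar s)^2+|z|^2\big)-D_c\ln\det(G/D),\qquad G=H+DI,\tag{7}$$

where

$$H=h\Big(\mu\mu^\top+b^2\operatorname{diag}\big(0,\operatorname{sech}^2(bz_1),\dots,\operatorname{sech}^2(bz_m)\big)\Big),\qquad\mu=\nabla v.\tag{8}$$

For fixed $d$, the unnormalised densities are dominated by a Gaussian times $e^{O(1+|\omega|)}$, and $G^{-1}\preceq I/D$. By dominated convergence, the quotient in Equation 4 converges for each Lipschitz $f$. It therefore suffices to bound the relaxation time of Equation 7 from below. We will use the elementary relations

$$\operatorname{Tr}H=h,\qquad a^2\le|\mu|^2\le\min\Big\{1,\;a^2+\frac{|z|^2}{m^2}\Big\},\qquad0\le as-v\le\frac{|z|^2}{2m}.\tag{9}$$

**Theorem 3.** *We assume $d\ge3$ and $r\ge1-c_0d^{-1/3}$. Then $\tau^*\asymp(|r-1|+d^{-1/3})^{-1}$.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, we set $a^2=t=m^{-1/3}$ and test Equation 4 with $f=s$. Integration by parts gives $\mathbb E((s-\mathbb Es)\partial_sV)=T$ and $\mathbb E(\partial_sV)^2=T\,\mathbb E\,\partial_s^2V$. By the Cauchy–Schwarz inequality, $\operatorname{Var}s\ge T/\mathbb E\,\partial_s^2V$. Hence

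$$1/\tau^*\le\mathbb E(\partial_s^2V)\;\mathbb E(G^{-1})_{11}.\tag{10}$$

Each eigenvalue $h_j$ of $H$ depends on $s$ only through the factor $e^{-as}$, so

$$\partial_s^2V=\lambda+t\sum_jh_j\Big(1-\frac1{r(1+h_j/D)^2}\Big).$$

The bracket is at most $1$, and also at most $O(|r-1|+h_j)$. By Equation 8, the largest eigenvalue is at most $h(|\mu|^2+1/m)$, and all the others are at most $h/m=e^{-v}$. We apply the first bound on the bracket to the largest eigenvalue, and the second to the rest:

$$\partial_s^2V\lesssim1+tme^{-v}\Big(|r-1|+e^{-v}+t+\frac{|z|^2}{m^2}\Big).$$

Since $G\succeq DI+h\mu\mu^\top$ and $\mu_1=a$, Equation 9 also gives

$$(G^{-1})_{11}\le\frac{e^v}{tm}+\frac{|z|^2}{Dtm^2}.$$

Varying $\bar s$ exponentially tilts the law of $s$, which has full support. We may therefore choose $\bar s$ so that $\mathbb E(as)=\ln(1/t)$. The bound $\nabla^2V\succeq(\lambda/2)I$ of Theorem 1 survives the limit $K\to\infty$, so 1-Lipschitz functions are sub-Gaussian.

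By symmetry $\mathbb Ez=0$, and hence $\mathbb E|z|^4\lesssim m^2$. Equation 9 then gives $\mathbb Ev=\ln(1/t)+O(1)$. As $v$ is 1-Lipschitz, $\mathbb Ee^{-kv}\lesssim t^k$ for $k=-1,1,2$, and $\mathbb E(e^{-v}|z|^2)\lesssim tm$. Using $mt^3=1$, we find

$$\mathbb E\,\partial_s^2V\lesssim\frac{|r-1|+t}t,\qquad\mathbb E(G^{-1})_{11}\lesssim t.$$

Substituting into Equation 10 proves the theorem. ∎

**Theorem 4.** *We assume $d\to\infty$ and $d^{1/3}(1-r)\to\infty$. Then $\ln\tau^*=(1+o(1))\,\alpha dJ(r)$.*

*Proof.* Let $\theta=1-r$. Since $J(r)\ge\theta^2/2$, we have $dJ(r)\gg d^{1/3}$, and Theorem 2 gives the upper bound.

For the lower bound, we exhibit a well of the required depth. Fix $\eta\in(0,1/8)$, on which constants may now depend. Set $a^2=\eta\theta$ and $r'=r/(1-a^2)<1$. Convexity of $J$ gives

$$J(r)-J(r')\le\frac\theta r(r'-r)\le2\eta\theta^2\le4\eta J(r).$$

Hence $\kappa=\alpha J(r')$ satisfies $\kappa\ge(1-4\eta)\alpha J(r)$, $\kappa=O(1)$ and $a^2m\kappa\to\infty$.

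Let $P_0$ be the Gaussian with mean $(\bar s,0)$ and covariance $(T/\lambda)I$. The unnormalised posterior of Equation 7 is

$$d\Pi=e^{mU(e^{-v})+E}\,dP_0,\qquad U(\zeta)=-\frac\zeta T+\alpha\ln\Big(1+\frac\zeta{r'D_c}\Big),$$

with an error satisfying $-|z|^2/m\le E\le\ln(1+me^{-v}/D)$. Indeed, the rank one term of Equation 8 multiplies $\det G$ by a factor in $[1,1+h/D]$. Each factor $\operatorname{sech}^2(bz_j)$ lowers the log determinant of the diagonal part by at most $b^2z_j^2$.

The function $U$ is concave and $U(0)=0$. It attains its maximum $\kappa$ at $\zeta_0=D_c(1-r')$, and

$$U'(0)\zeta_0=\alpha(1-r')^2/r'\le2\kappa/r.$$

Let $v_0=-\ln\zeta_0$, and choose a constant $L\ge1$ with $2e^{-L}\le\eta r$. We consider three regions:

- On the well $\Omega_1=\{v_0\le v\le v_0+\eta\}$, we have $U\ge(1-\eta)\kappa$.
- On the barrier $\Omega_2=\{v_0+L\le v\le v_0+L+1\}$, we have $U\le\eta\kappa$.
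- On the exterior $\Omega_3=\{v>v_0+L+1\}$, we have $U\ge0$.

By the chi-squared tail bound, there is a constant $A$ for which the event $Z=\{|z|^2\le Am\}$ satisfies $P_0(Z^c)\le e^{-m\kappa}$. On $Z$ we have $0\le as-v\le A$ and $E\ge-A$. We now choose

$$\bar s=\frac{v_0+L+1+A}a+\sqrt{\frac{2Tm\kappa}\lambda}.$$

The Gaussian tail bound gives $P_0(\Omega_3\cap Z)\ge1-2e^{-m\kappa}$. Consequently

$$\Pi(\Omega_3)\gtrsim1,\qquad\Pi(\Omega_2)\lesssim m\,e^{-(1-\eta)m\kappa}.$$

For each $z$ with $|z|^2\le Am$, the well contains an interval of values of $s$ of length at least $\eta$. This interval lies within $\sqrt{2Tm\kappa/\lambda}+O(1/a)$ of $\bar s$. Since $a^2m\kappa\to\infty$, we obtain $P_0(\Omega_1\cap Z)\ge e^{-(1+o(1))m\kappa}$, and so

$$\Pi(\Omega_1)\ge e^{-(\eta+o(1))m\kappa}.$$

Finally we test Equation 4 with $f=\min\{1,(v-v_0-L)_+\}$. This function equals $0$ on $\Omega_1$ and $1$ on $\Omega_3$, so $\operatorname{Var}f\ge\frac14\min\{\pi(\Omega_1),\pi(\Omega_3)\}$. Its gradient vanishes outside $\Omega_2$, and $\nabla f^\top G^{-1}\nabla f\le1/D$. Therefore $\ln\tau^*\ge(1-2\eta-o(1))m\kappa$. Letting $\eta\to0$ completes the proof. ∎

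## 6 Hardness of sampling below the critical damping

Theorem 4 concerns one diffusion, and its training sets are very large. It leaves open whether another algorithm could run in time polynomial in the size of the data. We now rule this out.

**Theorem 5.** *We fix $\alpha\in(0,1]$ and $T>0$, and assume that either*

1. *$\lambda\ge0$ and $r\in[0,1)$ are fixed, or*
2. *$\lambda>0$ is fixed and $r=1-d^{-\xi}$, for a fixed rational $\xi\in(0,1/3)$.*

*We are given a training set for which $\pi$ is proper, and a test input. All inputs are rational vectors of norm at most one. It is NP-hard to distinguish whether the posterior predictive probability of the label $+1$ is above $0.99$ or below $0.01$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomised polynomial time algorithm samples $\pi$ to within $1/4$ in total variation.*

The proof is in the appendix. The idea is to give an example its own private parameter, so that it receives almost the largest possible reward from the determinant. Below the critical damping, integrating out this parameter leaves an attractive well. We use many copies of this well to reward each satisfied clause of a Boolean formula.

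The well has depth at least of order $(1-r)^2$. To keep it attractive, the shared part of the input must have squared norm $O(1-r)$, so moving between wells costs order $1/(1-r)$ in weight decay. The reward dominates once the number of copies greatly exceeds $(1-r)^{-3}$, which explains the exponent $1/3$. Theorem 1 shows that this exponent cannot be improved unless $\mathrm{NP}=\mathrm{RP}$.

The choice $\alpha=1/2$, $T=1$ and $\lambda=r=0$ in the first case is the ordinary Jeffreys posterior. The hardness does not come from a poor fit. In the training sets we construct, some parameter value reproduces the empirical label frequencies at every training input, up to an error which tends to zero.

## 7 Conclusions

In logistic regression, Fisher damping controls whether the implicit prior of a natural gradient sampler is tractable. For the invariant rule, the transition occurs at $\delta_c\approx\epsilon R^2/(4B)$, within a relative window of width $d^{-1/3}$. Omitting the correction terms doubles the critical damping, while the uniform prior rule has no such transition.

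These results describe the worst case, and typical training sets may be much easier. We have not located the point inside the critical window at which polynomial relaxation ends. Theorems 1–4 concern the diffusion of Equation 3. Minibatch noise alone need not reproduce this diffusion, since its covariance contains no damping term. Theorem 5 applies to any method of drawing the samples, including stochastic NGD.

## Appendix

We prove Theorem 5. Let $\theta=1-r$. Constants depend only on the quantities fixed in the theorem, and $d$ is assumed large.

**An attractive well.** Choose a rational $b\in[1-\theta/8,\,1-\theta/16]$. A *gadget* has one private parameter $z$, and is driven by a linear function $v$ of some shared parameters. It contains one example with label $+1$ and logit $v+bz$. It also contains $k$ pairs of examples with logit $\eta z$, where the two examples of a pair have opposite labels.

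In case 1 we take $\eta=1/j$ and $k=\lceil5T+1\rceil j$, for a constant integer $j$ large enough that $k\eta^2\le\theta D_c$. In case 2 we take $k=0$ and $\eta=1$. Define

$$g(z)=D+2k\eta^2w(\eta z),\qquad\nu(z)\propto e^{-\lambda z^2/(2T)}\,w(\eta z)^{k/T}g(z)^\alpha,$$

$$\chi(u,z)=e^{-\ell(u)/T}\Big(1+\frac{b^2w(u)}{g(z)}\Big)^\alpha,\qquad e^{-\psi(v)}=\int\chi(v+bz,z)\,\nu(z)\,dz,$$

where $\nu$ is normalised to be a probability density. It is even, and

$$\int(1+g^{-2})\,e^{(2+1/T)|z|}\,\nu\,dz=O(1).\tag{11}$$

In case 1, this holds because $g\gtrsim e^{-|z|}$ and $\nu\lesssim e^{-(5+1/T)|z|}$. In case 2, $g=D\ge D_c/2$ and $\nu$ is a fixed Gaussian.

Our choices give $g\le(1-\theta/2)D_c$ and $b^2\ge1-\theta/4$, so $\alpha b^2/g\ge(1+\theta/4)/T$. We combine this with $\chi\ge1+\ln\chi$, $\ell(u)\le e^{-u}$, $\ln(1+x)\ge x-x^2/2$ and $w(u)\ge e^{-u}-2e^{-2u}$ to obtain

$$\chi\ge1+\frac\theta{4T}e^{-u}-\Big(\frac2g+\frac1{g^2}\Big)e^{-2u}.$$

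Since $\alpha\le1$, we also have $\chi\le1+e^{-u}/g$ and $\chi\le e^{u/T}(1+1/g)$. We integrate these bounds using Equation 11 and $\int e^{-bz}\nu\,dz\ge1$. For some constant $c_1$,

$$1+\frac\theta{4T}e^{-v}-c_1e^{-2v}\le e^{-\psi(v)}\le\min\{1+c_1e^{-v},\;c_1e^{v/T}\}.$$

The maximum of the left side exceeds $1$ by a constant multiple of $\theta^2$. It follows that $\psi$ attains a negative minimum $-\kappa$ at some $v^*$, with

$$\theta^2\lesssim\kappa\lesssim1,\qquad|v^*|\lesssim\ln(2/\theta),\qquad|\psi(v)|\lesssim e^{-v}\ \text{ for } v \text{ above a constant}.\tag{12}$$

Moreover $|\partial_u\ln\chi|\le1/T+\alpha$, so $\psi$ is $O(1)$-Lipschitz.

**The formula.** It is NP-hard to decide whether a graph has a cut containing at least $K$ edges (Garey et al., 1976). We may assume that $K$ lies between $1$ and the number of edges. We introduce Boolean variables $1,\dots,n-1$ for the vertices, and one further variable $n$.

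A *clause* is a conjunction of three literals, and a bar denotes negation. For each edge $\{i,j\}$ we include two copies of $(n,i,\bar j)$ and two copies of $(n,\bar i,j)$. We also include $2K-1$ copies of $(\bar n,\bar n,\bar n)$. Let $Q$ be the number of clauses, and $Q^*\ge1$ the largest number which can be satisfied at once.

An assignment satisfies twice as many clauses as its cut has edges if variable $n$ is true, and $2K-1$ clauses otherwise. Hence in every optimal assignment, variable $n$ is true exactly when the graph has the required cut.

**The training set.** Let $L$ be the larger of $(n+Q)^2$ and a sufficiently large constant integer. Let $m=L^p$ and $d=n+1+mQ\le L^{p+1}$. We fix the integer $p$ so that

$$m\theta^3\gtrsim L^6.\tag{13}$$

In case 1 we take $p=6$. In case 2 it suffices that $p-3\xi(p+1)\ge6$, which is possible because $\xi<1/3$. Asymptotic notation below refers to $L\to\infty$.

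Choose an integer $M$ between $20L/\sqrt\theta$ and $40L/\sqrt\theta$. We write the $n+1$ shared parameters as $Ms$, where $s=(s_0,\dots,s_n)$, and set $s_{\bar j}=-s_j$. The training set consists of:

- for each clause $c$, a total of $m$ gadgets driven by $v_c(s)=L\big(3s_0-\sum_{l\in c}s_l\big)$;
- for each $1\le j\le n$ and each sign, $mL$ *guard* examples with label $+1$ and logit $3s_0\pm2s_j$;
- for each $0\le j\le n$, one pair of oppositely labelled examples with logit $s_j/L^2$.

Every input has norm at most one, since $18L^2/M^2+b^2\le1$. The construction takes polynomial time, and $M$, $N$ and $1/\kappa$ are bounded by polynomials in $L$. At $s=(L,0,\dots,0)$ and $z=0$, the model matches every empirical label frequency to within $1/L$, as claimed in Section 6.

**The marginal posterior.** Each example involves at most one private parameter. The private block of $G$ is therefore diagonal, with entries $g(z)+b^2w(v_c+bz)$. Hence $\det G$ is the product of these entries and $\det S$, where $S$ is the Schur complement on the shared parameters. Schur complements are monotone, so the last group of examples bounds $S$ from below:

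$$\frac2{M^2L^4}\operatorname{diag}\big(w(s_j/L^2)\big)\preceq S\preceq(D+N)I.$$

After integrating out the private parameters, the density of $s$ is proportional to $e^{-m\Psi(s)}\Phi(s)$, where

$$\Psi(s)=\sum_c\psi(v_c(s))+\frac LT\sum_{j,\pm}\ell(3s_0\pm2s_j),$$

$$\Phi(s)=e^{-\lambda M^2|s|^2/(2T)}\,\big\langle(\det S)^\alpha\big\rangle\prod_{j=0}^nw(s_j/L^2)^{1/T}.$$

The brackets denote an average over independent private parameters, with densities proportional to $\chi\nu$. The bounds on $S$ give

$$\int\Phi\,ds\le e^{O(n\ln L)},\qquad\Phi(s)\ge e^{-O(L^5/\theta)}\quad\text{when }|s|^2\le L^3.\tag{14}$$

Since $\Psi\ge-\kappa Q$, the posterior is proper.

**Optimal assignments have low energy.** Let $\sigma\in\{-1,1\}^n$ be an optimal assignment. We set $s_j=L\sigma_j$ and $s_0=L+v^*/(3L)$, noting that $|v^*|=O(\ln L)$. Satisfied clauses then have $v_c=v^*$. The other clauses have $v_c\ge L$, and all guard logits are at least $L-1$. By Equation 12, $\Psi=-\kappa Q^*+o(\kappa)$ at this point.

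The function $\Psi$ is $O(L^{3/2})$-Lipschitz. It therefore satisfies

$$\Psi\le-\kappa(Q^*-1/4)\tag{15}$$

on the surrounding ball of radius $\kappa/L^2$. This ball has volume at least $e^{-O(n\ln L)}$, and lies in $\{|s|^2\le L^3\}$.

**Low energy points encode optimal assignments.** Suppose that $\Psi(s)\le-\kappa(Q^*-1/2)$. Every guard logit exceeds $1$, since otherwise $\Psi\ge L\ell(1)/T-\kappa Q>0$. Thus $3s_0-2\max_{j\ge1}|s_j|>1$, which implies

$$v_c\ge L(1-s_l)\quad\text{for every literal } l\in c.$$

By Equation 12, the clauses with $v_c\ge L/2$ contribute $o(\kappa)$ to $\Psi$ in total. Every other clause contributes at least $-\kappa$. At least $Q^*$ clauses therefore have $v_c<L/2$, and all their literals satisfy $s_l>1/2$.

The signs of $s_1,\dots,s_n$ consequently form an optimal assignment. Since every clause contains $n$ or $\bar n$, we have $s_n>1/2$ if the required cut exists, and $s_n<-1/2$ otherwise.

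**Completing the reduction.** Equations 12–15 give

$$\pi\big(\Psi>-\kappa(Q^*-1/2)\big)\le\exp\big(-m\kappa/4+O(L^5/\theta)\big)\to0,$$

because $m\kappa\gtrsim m\theta^2\gtrsim L^6/\theta$. We take the test input to be the unit vector whose logit is $Ms_n$. With posterior probability tending to one, this logit exceeds $10L$ if the cut exists, and lies below $-10L$ otherwise. This proves the first claim of Theorem 5.

Given a polynomial time sampler with total variation error at most $1/4$, the sign of $s_n$ in one sample would decide MAX-CUT with probability at least $2/3$. This would imply $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. ∎
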